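# TWO NUMBERS AS SIDE INFORMATION: A BANDIT LEARNER CAN BEAT ITS REGRET BOUND BY KNOWING IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic $K$-armed bandit problem, the regret bound of Auer and Ortner grows with the horizon $T$ like $H\log(T\Delta^2)$, where $\Delta$ is the smallest of the gaps $\Delta_i$ and $H=\sum_i 1/\Delta_i$. We ask what a learner can achieve who is told $\Delta$ and $H$. Either number alone, and indeed any single continuous monotone function of the gaps, is worth at most a constant factor. Together, they divide the logarithmic term by $\kappa=\sum_i(\Delta/\Delta_i)^2$, which can be as large as $K-1$. We give an algorithm that achieves this in finite time without knowing $T$ or $\kappa$, and we show that the factor $\kappa$ is optimal problem by problem. We also determine the optimal logarithmic regret, up to constants, when $H$ is replaced by any sum $\sum_i\Delta_i^{-p}$ with $p>0$.

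*Key words and phrases.* multi-armed bandit problem, regret, side information.

## 1. INTRODUCTION

A stochastic bandit problem consists of a set $A$ of $K\ge2$ arms, each with an unknown reward distribution on $[0,1]$. In every trial the learner plays one arm and receives an independent sample from its distribution. We write $r_i$ for the mean of arm $i$ and assume throughout that a unique arm $*$ has the largest mean $r^*$. The *gap* of arm $i$ is $\Delta_i:=r^*-r_i$. If arm $i$ is played $N_i$ times in the first $T$ trials, the *regret* is $R_T:=\sum_i\Delta_i\,\mathbb E[N_i]$. We set

$$\Delta:=\min_{i\ne*}\Delta_i,\qquad H:=\sum_{i\ne*}\frac1{\Delta_i},\qquad \kappa:=\sum_{i\ne*}\frac{\Delta^2}{\Delta_i^2}.$$

The number $\kappa\in[1,K-1]$ is the effective number of close competitors of the optimal arm.

Lai and Robbins [13] showed that a learner without prior information must accept regret of order $H\log T$, for example for Bernoulli rewards with means bounded away from 0 and 1. The UCB algorithm [3] has regret at most $8H\log T+5K$. For a known horizon $T\ge \mathrm e/\Delta^2$, Auer and Ortner [4] lowered this to a constant multiple of

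$$\sum_{i\ne*}\frac{\log(T\Delta_i^2)}{\Delta_i}\;=\;H\log(T\Delta^2)+2\sum_{i\ne*}\frac{\log(\Delta_i/\Delta)}{\Delta_i}.\tag{1}$$

They introduce their algorithm as a substitute for one that has access to the gaps. The part of (1) that grows with $T$ involves the gaps only through $\Delta$ and $H$, so it is natural to ask what happens if the learner is told these two numbers. They do not say which arm is optimal, and they do not change when all means are shifted.

We show that a learner who knows $\Delta$ and $H$ can achieve regret

$$const\cdot\left(\frac H\kappa\,\log(T\Delta^2)+H\log\frac{\mathrm eK}{\Delta H}\right)\tag{2}$$

(Theorem 3.1). The coefficient $H/\kappa$ is optimal for every vector of gaps in $(0,\frac14]$ (Theorem 4.2). On the other hand, no single continuous monotone summary of the gaps improves the order $H\log T$ (Theorem 4.1). Here and below $const$ denotes positive absolute constants, and $const_p$ may depend on $p$ only.

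The reason for the gain is as follows. Suppose the learner's favorite arm $c$ is suboptimal. Then each of the other suboptimal arms trails $c$ by at least $\Delta$ less than it trails the optimal arm. The value of $H$ computed from the distances to $c$ is therefore too large, by at least about $\Delta\sum_i\Delta_i^{-2}=\kappa/\Delta$. Since no arm contributes more than $1/\Delta$ to $H$, one badly estimated arm can hide only about $1/\Delta$ of this excess. To be misled, the learner has to be unlucky with about $\kappa$ arms at once. An error probability of $(T\Delta^2)^{-1/\kappa}$ per arm should therefore suffice.

### 1.1. Comparison to other kinds of side information

Without side information, refinements of (1) such as Lattimore's [14] improve the constant and the argument of the logarithm. By [13], they cannot improve the order of the coefficient $H$.

The closest earlier work is by Bubeck, Perchet and Rigollet [6] and by Garivier, Kaufmann and Lattimore [9]. In [6] it is shown that knowledge of $r^*$ and $\Delta$ permits bounded regret, while with $\Delta$ alone regret of order $\log(T\Delta^2)/\Delta$ is unavoidable. In [9] it is shown that for two Gaussian arms, knowledge of $\Delta$ is worth exactly a factor 4. For two arms $H=1/\Delta$ and $\kappa=1$, so the effect studied here does not occur. Pesquerel, Saber and Maillard [17] also obtain a gain from arms that have to be misjudged together, under the assumption that the arms form groups of equal mean with a known minimal size. In best arm identification with a fixed budget, knowledge of $\sum_i\Delta_i^{-2}$ is worth a factor $\log K$ [2, 7].

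For general structured problems, Graves and Lai [10] describe the optimal coefficient of $\log T$ implicitly, as the value of a semi-infinite linear program. See [8] for algorithms. Our asymptotic statements may be read as explicit evaluations of this program. We are not aware of an earlier evaluation for the information considered here, or of a finite-time bound like (2).

## 2. AN ALGORITHM THAT CHECKS THE VALUE OF $H$

The algorithm in Figure 1 receives a number $\varepsilon$ of order $\Delta$ and an approximation $\tilde H$ of $H$. It works in periods, each of which ignores all earlier observations. In a period it selects a candidate $c$, estimates a shifted version of $H$ as seen from $c$, and plays $c$ for a time that depends on the estimate.

A *duel* of $c$ with arm $i$ consists of playing both arms once. If the rewards are $y$ and $y'$, respectively, the *outcome* of the duel is $+2$ with probability $(2+y-y'+2\varepsilon)/4$, and $-2$ otherwise. Its mean is

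$$\nu_i:=\Delta_i-\Delta_c+2\varepsilon.\tag{3}$$

We write $\log_+x:=\max\{0,\log x\}$. The absolute constant $\gamma$ is fixed in Section 3.

> **Input:** The arms $A$, numbers $\varepsilon$ and $\tilde H$.
>
> **Initialization:** Set $\ell_0:=3+\log\frac{K}{\varepsilon\tilde H}$ and $\delta:=(\varepsilon/128)^2$.
>
> **For periods** $k=0,1,2,\dots$ set $\ell:=2^k\ell_0$, $\lambda:=\ell\varepsilon/8$, $M:=\lceil\gamma\ell\tilde H/\varepsilon\rceil$, and **do:**
>
> **Candidate selection:** For $M$ trials play an arm with maximal index $\hat r_i+\sqrt{\frac4{n_i}\log_+\frac1{n_i\delta}}$, where $n_i$ and $\hat r_i$ are its number of plays and its average reward in this phase. Unplayed arms have index $\infty$. Let $c$ be the arm played in one of these trials, drawn uniformly at random.
>
> **Estimation:** For each arm $i\ne c$:
>
> (i) Set $h:=1$. While $h>\varepsilon$, perform $n(h):=\left\lceil 32\log(\mathrm e^{\ell}h^2/\varepsilon^2)/h^2\right\rceil$ new duels. If their average outcome is at least $h$, leave the loop. Otherwise halve $h$.
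>
> (ii) Set $a:=2\lceil\ell/h\rceil$. Perform new duels until their outcomes sum to $a$. If this takes $\tau$ duels, set $X_i:=\tau/a$.
>
> If the phase is unfinished after a total of $M$ duels, start the next period.
>
> **Exploitation:** Play $c$ for $\left\lfloor\varepsilon^{-2}\exp\big(\lambda(\tilde H-\sum_{i\ne c}X_i)\big)\right\rfloor$ trials.

FIGURE 1. The algorithm for known $\Delta$ and $H$.

Several ingredients are borrowed. Step (i) is the gap-guessing scheme of [4] with the artificial horizon $\mathrm e^\ell/\varepsilon^2$, and doubling $\ell$ corresponds to their squaring of the horizon. The index is a variant of MOSS [1], and the rule for drawing $c$ is from [5]. Selecting and then verifying a candidate appears in [12]. Step (ii) is inverse sampling [11], which makes $X_i$ an unbiased estimate of $1/\nu_i$ when $\nu_i>0$. This matters because the signal from arm $i$ has relative size only $\Delta/\Delta_i$.

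The main point of the analysis is that the exponential in the last line has mean at most 1 whenever $c$ is suboptimal. That is, it is an e-value in the sense of [19]. When $c$ is optimal, its logarithm is typically of order $\ell\kappa$.

## 3. ONLINE REGRET BOUNDS

**Theorem 3.1.** *Assume that $\frac\Delta8\le\varepsilon\le\frac\Delta4$ and $|\tilde H-H|\le\frac{\kappa}{9\Delta}$. Then for all $T\ge \mathrm e/\Delta^2$ the algorithm of Figure 1 satisfies*

$$R_T\le const\cdot\left(\frac H\kappa\,\log(T\Delta^2)+H\log\frac{\mathrm eK}{\Delta H}\right).$$

**Remark 3.2.** The second term is at most $\min\{K/\Delta,\,H\log(\mathrm eK)\}$. In particular, for $T\ge K/\Delta^2$ the bound is never of larger order than (1). If all gaps lie in $[\Delta,2\Delta]$, it is of order $(K+\log(T\Delta^2))/\Delta$, whereas (1) is of order $K\log(T\Delta^2)/\Delta$.

**Remark 3.3.** The Cauchy–Schwarz inequality gives $(\Delta H)^2\le K\kappa$, so that

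$$\frac H\kappa\le\min\left\{H,\frac K{\Delta^2H}\right\}\le\frac{\sqrt K}\Delta.$$

Beyond $H=\sqrt K/\Delta$, the guaranteed coefficient thus decreases as the classical coefficient $H$ increases.

We prepare the proof by rewriting the assumption on $\tilde H$. Since $\varepsilon\ge\Delta/8$,

$$\sum_{i\ne*}\frac1{\Delta_i+\varepsilon}\le H-\frac\kappa{9\Delta}\le\tilde H\le H+\frac{\kappa}{9\Delta}\le\sum_{i\ne*}\frac1{\Delta_i-\varepsilon}.$$

Hence there is $\xi\in[-\varepsilon,\varepsilon]$ such that the numbers $g_i:=\Delta_i+\xi$, $i\ne *$, satisfy

$$\tilde H=\sum_{i\ne*}\frac1{g_i},\qquad g_i\ge3\varepsilon,\qquad \frac34\le\frac{g_i}{\Delta_i}\le\frac54.\tag{4}$$

In particular $\ell_0\ge3$. By Jensen's inequality, in every period

$$\sum_{i\ne*}\frac{\log(g_i/\varepsilon)}{g_i}\le\tilde H\log\frac K{\varepsilon\tilde H}\le\ell\tilde H.\tag{5}$$

**Lemma 3.4.** *There is an absolute constant $C_1$ such that for $\gamma\ge8C_1$ the expected regret of a selection phase is at most $M\varepsilon/4$. Consequently, $\mathbb E[\Delta_c]\le\varepsilon/4$ and $\mathbb P\{c\ne*\}\le1/16$.*

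*Proof.* We follow the analysis of MOSS and use [16, Lemma 9.3]. It states that for the running averages $\hat\mu_n$ of independent centered 1-subgaussian variables, $\delta\in(0,1)$ and $z>0$,

$$\mathbb P\left\{\exists n\ge1:\ \hat\mu_n+\sqrt{\tfrac4n\log_+\tfrac1{n\delta}}\le-z\right\}\le\frac{15\delta}{z^2}.$$

Let $U\ge0$ be the largest amount by which the index of $*$ ever falls below $r^*$. Integrating the tail bound gives $\mathbb E[U]\le2\sqrt{15\delta}\le\varepsilon/16$. So the plays of arms with $\Delta_i\le2U$ contribute at most $M\varepsilon/8$.

An arm with $\Delta_i>2U$ is played only while its index exceeds $r_i+\Delta_i/2$. After $n\ge64\log(\Delta_i^2/\delta)/\Delta_i^2$ plays, the square root in the index is at most $\Delta_i/4$. By Hoeffding's inequality, the average of $n$ rewards exceeds $r_i+\Delta_i/4$ with probability at most $\mathrm e^{-n\Delta_i^2/8}$. By (4) and (5), these arms contribute at most

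$$\sum_{i\ne*}\left(\Delta_i+\frac{64\log(\Delta_i^2/\delta)+8}{\Delta_i}\right)\le C_1\ell\tilde H\le\frac{M\varepsilon}8.$$

Finally, the expected regret of the phase equals $M\,\mathbb E[\Delta_c]$, and $\Delta_c\ge4\varepsilon$ if $c\ne*$. □

**Lemma 3.5.** *Let $\ell\ge3$ and $\varepsilon\le g\le2$. Run steps (i) and (ii), with no limit on the number of duels, on independent outcomes of mean $\nu$. Let $X$ be the result, with $X=\infty$ if step (ii) does not end.*

(a) *If $\nu\le g-\varepsilon$, then $\mathbb E\big[\mathrm e^{\lambda(1/g-X)}\big]\le1$.*

(b) *If $\nu\ge g/2$, then the expected number of duels is at most $C_2\,(\ell+\log(g/\varepsilon))/g^2$, where $C_2$ is an absolute constant.*

(c) *If $\nu\ge\varepsilon$, then $\mathbb E[X]=1/\nu$ and $\operatorname{Var}[X]\le6/(\ell\nu^2)$.*

*Proof.* By Hoeffding's inequality, the average of $n(h)$ outcomes deviates from $\nu$ by $h/2$ or more in a given direction with probability at most

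$$\exp\left(-n(h)h^2/32\right)\le \mathrm e^{-\ell}\varepsilon^2/h^2.\tag{6}$$

For a guess $h>\varepsilon$, this bounds the probability that it is accepted although $h\ge2\nu$, and also the probability that it is rejected although $h\le\nu/2$. Let $\hat h$ be the final value of $h$.

The level $a$ is even, so the walk in step (ii) cannot overshoot it. For $\nu>0$, Wald's two identities therefore give

$$\mathbb E[\tau\mid\hat h]=a/\nu,\qquad\operatorname{Var}[\tau\mid\hat h]\le4a/\nu^3.\tag{7}$$

(a) Put $g':=g-\varepsilon/2\ge g/2$ and $\theta:=\lambda/(ag')$. Condition on a value $\hat h\le2g$. Then $a\ge\ell/g$, so that $\theta\le\varepsilon/4$. By Hoeffding's lemma, an outcome $Z$ satisfies

$$\mathbb E[\mathrm e^{\theta Z}]\le \mathrm e^{\theta(\nu+2\theta)}\le \mathrm e^{\theta g'}=\mathrm e^{\lambda/a}.$$

Thus $\exp(\theta(Z_1+\dots+Z_n)-\lambda n/a)$ is a nonnegative supermartingale. Optional stopping yields $\mathbb E[\mathrm e^{-\lambda X}\mid\hat h]\le \mathrm e^{-\theta a}=\mathrm e^{-\lambda/g'}$. Moreover,

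$$\frac\lambda{g'}-\frac\lambda g\ge\frac{\lambda\varepsilon}{2g^2}\ge u:=\frac{3\varepsilon^2}{16g^2}.$$

If instead $\hat h>2g$, we use $\mathrm e^{\lambda(1/g-X)}\le \mathrm e^{\ell/8}$. Summing (6) over the powers of two above $2g$ shows that this event has probability at most $\mathrm e^{-\ell}\varepsilon^2/(3g^2)$. Altogether,

$$\mathbb E\big[\mathrm e^{\lambda(1/g-X)}\big]\le \mathrm e^{-u}+\mathrm e^{-21/8}\frac{\varepsilon^2}{3g^2}\le\left(1-\frac u2\right)+\frac u2=1.$$

(b) Let $h_0$ be the power of two in $(g/8,g/4]$, so that $h_0\le\nu/2$. By (6), for $m\ge0$ the guess $2^{-m}h_0$ is reached with probability at most $8^{-m}$. Every tested guess has $n(h)\le33(\ell+2\log(h/\varepsilon))/h^2$. Summing over the guesses $2^mh_0$ and $2^{-m}h_0$, the expected length of step (i) is at most

$$\frac{33}{h_0^2}\sum_{m\ge0}\left(4^{-m}\Big(\ell+2\log\frac g\varepsilon+2m\Big)+2^{-m}\Big(\ell+2\log\frac g\varepsilon\Big)\right),$$

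which is of the claimed order. Further, $\mathbb E[1/\hat h]\le h_0^{-1}\sum_m4^{-m}\le11/g$ and $a\le4\ell/\hat h$. By (7), the expected length of step (ii) is at most $88\ell/g^2$.

(c) By (7), $\mathbb E[X\mid\hat h]=1/\nu$, and hence

$$\operatorname{Var}[X]\le\frac{4\,\mathbb E[1/a]}{\nu^3}\le\frac{2\,\mathbb E[\hat h]}{\ell\nu^3}.$$

By (6), $\mathbb E[\hat h]\le2\nu+\sum_{h>2\nu}\varepsilon^2/h\le3\nu$, where the sum runs over powers of two. □

*Proof of Theorem 3.1.* Let $\gamma:=32\max\{C_1,C_2\}$ and consider one period. Given $c$, we may think of an infinite sequence of outcomes being drawn in advance for each arm $i\ne c$, independently across arms. This defines independent variables $X_i$ as in Lemma 3.5. They agree with those of the algorithm whenever the estimation phase is completed.

We first bound the regret of the estimation phase. A duel with an arm $i$ satisfying $\Delta_i\le2\Delta_c$ costs at most $3\Delta_c$, and there are at most $M$ duels. By Lemma 3.4, such duels contribute at most $3M\varepsilon/4$. If $\Delta_i>2\Delta_c$, then $i\ne*$, a duel costs at most $\frac32\Delta_i\le2g_i$, and $\nu_i\ge g_i/2$ by (3). By Lemma 3.5(b) and (5), these duels contribute at most $4C_2\ell\tilde H$.

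For the exploitation phase we distinguish two cases.

**Case (a):** *The candidate is suboptimal.*

Put $g_*:=g_c$, so that $\tilde H=\sum_{i\ne c}1/g_i$. Since $\Delta_c\ge4\varepsilon$, we have $\nu_i\le\Delta_i-2\varepsilon\le g_i-\varepsilon$ for all $i\ne c$, including $i=*$. By independence and Lemma 3.5(a),

$$\mathbb E\Big[\exp\Big(\lambda\big(\tilde H-\textstyle\sum_{i\ne c}X_i\big)\Big)\,\Big|\,c\Big]\le1.$$

So the exploitation phase has conditional expected length at most $\varepsilon^{-2}$. This case contributes at most $\mathbb E[\Delta_c]/\varepsilon^2\le1/(4\varepsilon)\le2H$ to the regret.

**Case (b):** *The candidate is optimal.*

Exploitation now costs nothing. We show that it is likely to last until trial $T$, provided that

$$\ell\kappa\ge80000\,\log(T\Delta^2).\tag{8}$$

Let $W:=\sum_{i\ne*}g_i^{-2}$. By (4), $\varepsilon^2W\ge\kappa/100$. Since $\nu_i\ge g_i+\varepsilon$, Lemma 3.5(c) shows that $\tilde H-\sum_iX_i$ has variance at most $6W/\ell$ and mean at least

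$$\sum_{i\ne*}\Big(\frac1{g_i}-\frac1{g_i+\varepsilon}\Big)\ge\frac{\varepsilon W}2.$$

By Chebyshev's inequality and (8), it is smaller than $\varepsilon W/4$ with probability at most $96/(\ell\varepsilon^2W)\le1/8$. Otherwise

$$\lambda\Big(\tilde H-\sum_iX_i\Big)\ge\frac{\ell\kappa}{3200}\ge\log(T\Delta^2),$$

and the prescribed length of the exploitation phase is at least $T$. By Lemma 3.5(b) and (5), the expected number of duels needed is at most $2C_2\ell\tilde H/\varepsilon\le M/16$. Thus the estimation phase is abandoned with probability at most $1/16$.

Adding the contributions, the expected regret of a complete period is at most $const\cdot\ell H$. Further, a period satisfying (8) lasts at least $T$ trials with probability at least $1-\frac1{16}-\frac18-\frac1{16}=\frac34$.

Let $k^*$ be the first period satisfying (8), and let $\ell^*:=2^{k^*}\ell_0$. The periods are independent, so period $k^*+m$ begins within the first $T$ trials with probability at most $4^{-m}$. This event is independent of that period itself. Therefore

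$$R_T\le const\cdot H\Big(\sum_{k\le k^*}2^k\ell_0+\sum_{m\ge1}4^{-m}2^m\ell^*\Big)\le const\cdot H\ell^*.$$

The theorem follows from $\ell^*\le\ell_0+const\cdot\log(T\Delta^2)/\kappa$ and $\ell_0\le const\cdot\log\frac{\mathrm eK}{\Delta H}$. □

## 4. LOWER BOUNDS

In this section algorithms may know the horizon. We fix a problem $P$ with Bernoulli rewards and all means in $[\frac14,\frac12]$. Every vector of gaps in $(0,\frac14]$ occurs in such a problem. The symbols $*$, $\Delta_i$, $\Delta$, $H$, $\kappa$ and $\mathbb E$ refer to $P$.

We use two standard facts [16, Theorem 14.2 and Lemma 15.1]. First, for two laws with Kullback–Leibler divergence $D$ and any event $E$,

$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12\mathrm e^{-D}.\tag{9}$$

Second, the divergence between the laws of the first $T$ trials in two bandit problems is the sum of the divergences of the arms, weighted by their expected numbers of plays in the first problem.

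For Bernoulli means $r,r'\in[\frac14,\frac34]$ the divergence is at most $\frac83(r-r')^2$. Let $Q$ be a Bernoulli problem with means $r_i'\in[\frac14,\frac34]$ in which arm $*$ still has mean $r^*$ but has gap at least $\eta$, where $0<\eta\le\Delta$. Taking $E=\{N_*\ge T/2\}$ gives

$$R_T(P)+R_T(Q)\ge\frac{T\eta}4\exp\Big(-\frac83\sum_{i\ne*}\mathbb E[N_i]\,(r_i'-r_i)^2\Big).\tag{10}$$

### 4.1. When only one number is known

By a *summary* we mean a continuous symmetric function $F:(0,1]^{K-1}\to\mathbb R$ of the positive gaps that is nonincreasing in every argument or nondecreasing in every argument. Examples are $\Delta$, $H$, $\sum_i\Delta_i^{-2}$, and the mean, median or largest gap.

**Theorem 4.1.** *Let $F$ be a summary. Assume that an algorithm has regret $o(T^\alpha)$, for all $\alpha>0$, in every Bernoulli problem with the same value of $F$ as $P$. Then*

$$\liminf_{T\to\infty}\frac{R_T(P)}{\log T}\ge\frac3{32}\,H.$$

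*Proof.* We may assume that the limit inferior is finite. Pass to a sequence of horizons that attains it and along which $\mathbb E[N_i]/\log T$ converges to some $w_i<\infty$ for each $i\ne*$.

Fix $j\ne*$ and $\eta\in(0,\Delta]$. For $s\in[\eta,\Delta_j]$, obtain $Q_s$ from $P$ by raising the mean of $j$ to $r^*+s$ and raising the other suboptimal means by $\eta$. The positive gaps of $Q_s$ are $s$ and the numbers $\Delta_i+s-\eta$ for $i\ne j,*$. Match $s$ with $\Delta_j$. For $s=\eta$ each gap is at most the corresponding gap of $P$, and for $s=\Delta_j$ each is at least that gap. Hence some $Q_s$ has the same value of $F$ as $P$.

For this $s$, (10) gives $\frac83\big(4w_j\Delta_j^2+\eta^2\sum_iw_i\big)\ge1$. Letting $\eta\to0$ yields $w_j\Delta_j\ge\frac3{32\Delta_j}$, and we sum over $j$. □

### 4.2. When two numbers are known

We treat all power sums of the gaps at once. Let $x_i:=\Delta_i/\Delta\ge1$ and $S_q:=\sum_{i\ne*}x_i^{-q}\ge1$, so that $S_1=\Delta H$ and $S_2=\kappa$. Knowing $\Delta$ and $\sum_i\Delta_i^{-p}$ is the same as knowing $\Delta$ and $S_p$. For $p>0$ define

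$$\Gamma_p:=\min\left\{S_1,\ \frac{S_1}{S_{p+1}}+\Big(\frac{S_{p+1/2}}{S_{p+1}}\Big)^2\right\}.$$

**Theorem 4.2.** *Let $p>0$. Assume that an algorithm has $R_T\le B$ in every $K$-armed Bernoulli problem with the same values of $\Delta$ and $S_p$ as $P$, where $B<T\Delta/8$. Then*

$$R_T(P)\ge const_p\cdot\frac{\Gamma_p}\Delta\,\log\frac{T\Delta}{8B}.$$

*For $p=1$ we have $R_T(P)\ge\frac1{120}\cdot\frac H\kappa\log\frac{T\Delta}{8B}$.*

**Remark 4.3.** Suppose the algorithm merely keeps the guarantee $B=const\cdot K\log(T\Delta^2)/\Delta$ of [4]. Then $\log\frac{T\Delta}{8B}\ge\frac14\log(T\Delta^2)$ as soon as $T\Delta^2\ge const\cdot K^2$. So the first term in Theorem 3.1 is necessary in the individual problem $P$, already at polynomial horizons.

**Remark 4.4.** The accuracy required of $\tilde H$ in Theorem 3.1 is also of the right order. Raising one suboptimal arm to mean $r^*+\Delta$ leaves $\Delta$ unchanged and changes $H$ by at most $\kappa/\Delta$. By (10), an algorithm that retains subpolynomial regret under errors of this size has $R_T(P)\ge(\frac3{32}-o(1))H\log T$.

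*Proof of Theorem 4.2.* Sums run over the suboptimal arms of $P$. Let $f(x):=x^{-p}$ and

$$\Lambda:=\log\frac{T\Delta}{8B},\qquad n_i:=\frac{8\Delta^2\,\mathbb E[N_i]}{3\Lambda},\qquad\rho:=\sum_in_ix_i.$$

Then $R_T(P)=\frac{3\Lambda}{8\Delta}\rho$, and we have to bound $\rho$ from below.

Suppose that raising each suboptimal mean $r_i$ by $v_i\Delta$ keeps all means in $[\frac14,\frac34]$, preserves $\Delta$ and $S_p$, and makes $*$ suboptimal. Then (10) with $\eta=\Delta$ gives

$$\sum_in_iv_i^2\ge1.\tag{11}$$

Taking $v_i=2$ for one arm with $x_i=1$ and $v_i=1$ for the others only permutes the gaps. Hence $\rho\ge\frac14$.

Let $J:=\{i\ne *: n_ix_i^2\le\frac1{36}\}$.

**Case (a):** *There are no distinct $j,k\in J$ with $x_j\le x_k\le2x_j$.*

Then $\sum_{i\in J}1/x_i\le2$, while $1/x_i<36n_ix_i$ outside $J$. Thus

$$\Gamma_p\le S_1\le2+36\rho\le44\rho.\tag{12}$$

**Case (b):** *There are distinct $j,k\in J$ with $x_j\le x_k\le2x_j$.*

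We claim that for all $u_i\in[0,x_i]$,

$$\sum_if(x_i+1-u_i)\ge S_p\quad\Longrightarrow\quad\sum_in_iu_i^2\ge\frac12.\tag{13}$$

For $s\in[1,x_k]$ and $t\in[0,1]$, raise the mean of $k$ to $r^*+s\Delta$, that of $j$ to $r^*+(s-1)\Delta$, and every other suboptimal mean by $tu_i\Delta$. All means remain in $[\frac14,\frac34]$. Arm $k$ is now the unique optimal arm, and the smallest gap is still $\Delta$. The new value of $S_p$ is

$$\varphi(s,t)=1+f(s)+\sum_{i\ne j,k}f(x_i+s-tu_i).$$

Since $f\le1$ on $[1,\infty)$, the hypothesis of (13) gives $\varphi(1,1)\ge S_p$.

We also have $\varphi(x_k,0)\le S_p$. If $x_j=1$, this holds term by term. Otherwise some $i_0\ne j,k$ has $x_{i_0}=1$. We then use $1=f(x_{i_0})$ and $f(x_{i_0}+x_k)\le f(x_j)$, and compare the remaining terms directly.

By continuity, $\varphi(s,t)=S_p$ for some $(s,t)$, and (11) applies. As $v_j\le3x_j$ and $v_k\le2x_k$, the arms $j$ and $k$ contribute at most $\frac{13}{36}$ to the sum in (11). This proves (13). We apply it twice.

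*A few arms move far.* Let $m:=\lceil pS_{p+1}/(1-2^{-p})\rceil$. Suppose that $m$ arms satisfy $n_ix_i^2<\frac1{2m}$. Put $u_i:=x_i$ for these arms and $u_i:=0$ for the others. Since $f(x)-f(x+1)\le px^{-p-1}$,

$$\sum_if(x_i+1-u_i)\ge S_p-pS_{p+1}+m(1-2^{-p})\ge S_p.$$

This contradicts (13). So fewer than $m$ arms have this property, and

$$S_1\le m+2m\rho\le6m\rho\le const_p\cdot S_{p+1}\,\rho.\tag{14}$$

*All arms move a little.* Let $b_i:=x_i^{-p-1}/S_{p+1}$, so that $\sum_ib_i=1$. Put

$$\bar n_i:=n_i+\frac{b_i}{x_i},\qquad V:=\sum_i\frac{b_i^2}{\bar n_i},\qquad u_i:=\frac{b_i}{\bar n_iV}.$$

Suppose $V>2$. Then $u_i\le x_i$ and $\sum_in_iu_i^2\le1/V<\frac12$. But $\sum_ib_iu_i=1$, so convexity of $f$ gives

$$\sum_if(x_i+1-u_i)\ge S_p-pS_{p+1}\sum_ib_i(1-u_i)=S_p.$$

This again contradicts (13). Hence $V\le2$, and by the Cauchy–Schwarz inequality,

$$\Big(\frac{S_{p+1/2}}{S_{p+1}}\Big)^2=\Big(\sum_ib_i\sqrt{x_i}\Big)^2\le V\sum_i\bar n_ix_i\le2(\rho+1)\le10\rho.\tag{15}$$

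By (12), (14) and (15), we have $\rho\ge const_p\cdot\Gamma_p$ in both cases. For $p=1$ we have $m=\lceil2\kappa\rceil\le3\kappa$, so both cases give $\rho\ge S_1/(44\kappa)$. As $\frac3{8\cdot44}>\frac1{120}$, the last claim follows. □

### 4.3. The additive term

The second term of Theorem 3.1 is necessary up to its logarithmic factor. The proof uses a swapping argument similar to that of [18].

**Proposition 4.5.** *Let $T\ge2K/\Delta^2$. For every algorithm, the average $\bar R$ of the regret over all relabelings of the arms of $P$ is at least $const\cdot H$.*

*Proof.* Here $N_i$ counts the plays of the arm that carries the distribution of arm $i$ of $P$. Fix $i\ne*$ and let $m_i:=\lceil\Delta_i^{-2}\rceil\le T/2$. Compare a labeling in which positions $u,v$ carry $*,i$ with the labeling in which these two are swapped.

Let $E$ be the event that within $T$ trials $u$ reaches $m_i$ plays and does so before $v$. This event involves at most $m_i$ rewards from each of $u$ and $v$, so (9) applies with $D\le2m_i\cdot\frac83\Delta_i^2\le11$. In the first labeling, $E^c$ implies $N_i\ge m_i$ or $N_*<T/2$. In the second, $E$ implies $N_i\ge m_i$. For a uniformly random labeling we therefore have

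$$\mathbb P\{N_i\ge m_i\}+\mathbb P\{N_*<T/2\}\ge\tfrac14\mathrm e^{-11}.$$

Dividing by $\Delta_i$ and summing over $i$ gives $\frac14\mathrm e^{-11}H\le\bar R+H\cdot\frac{2\bar R}{T\Delta}\le2\bar R$. □

## 5. WHEN ANOTHER POWER SUM IS KNOWN

We now show that Theorem 4.2 is asymptotically tight for every $p>0$. The learner knows $\Delta$, $S_p$ and $T$.

### 5.1. Algorithm

As in [15], we estimate the problem, test the estimate, and fall back on a safe algorithm if the test fails. Let $L:=\log T$. The constant $C_p$ is fixed below.

*Step 1.* Play each arm $\lceil\sqrt L\rceil$ times, and let $c$ have the highest average $\hat r_c$. For $i\ne c$ put

$$y_i:=\max\Big\{1,\frac{\hat r_c-\hat r_i}\Delta\Big\},\qquad\hat S_q:=\sum_{i\ne c}y_i^{-q},\qquad w_i:=\frac{y_i^{-2}}{\hat S_{p+1}}+\frac{\hat S_{p+1/2}}{\hat S_{p+1}^2}\,y_i^{-p-3/2}.$$

If $\sum_iw_iy_i>\hat S_1$ or $\sum_i(y_i+\frac14)^{-p}>S_p$, run UCB from scratch for the remaining trials.

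*Step 2.* Otherwise play $c$ another $\lceil L^2\rceil$ times and each $i\ne c$ another $\lceil C_pw_iL/\Delta^2\rceil$ times. Let $\bar r_i$ be the averages of these new rewards. If $\bar r_c-\bar r_i\ge(y_i-\frac18)\Delta$ for all $i\ne c$, commit to $c$ for the remaining trials. If not, run UCB from scratch.

### 5.2. Analysis

The problem is fixed and $T\to\infty$. We first bound the probability of committing to a suboptimal arm.

Condition on a result of Step 1 that has $c\ne*$ and leads to Step 2. Put $x_*:=x_c$ and let sums run over $i\ne c$. With $f(x)=x^{-p}$ we then have $S_p=\sum_if(x_i)$, and $r_c-r_i\le(x_i-1)\Delta$ for all $i\ne c$. Let

$$u_i:=\max\{0,\,y_i+\tfrac34-x_i\},\qquad I:=\sum_iw_iu_i^2.$$

Using the mean value theorem if $u_i\le y_i/2$, and $f(x_i)\le1$ otherwise, we get

$$f(x_i)-f(y_i+\tfrac34)\le p\,2^{p+1}y_i^{-p-1}u_i+4u_i^2/y_i^2.$$

We sum this over $i$. Since Step 2 was reached, the left side sums to at least

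$$\sum_i\Big(f(y_i+\tfrac14)-f(y_i+\tfrac34)\Big)\ge p\,2^{-p-2}\hat S_{p+1}.$$

On the right side, $\sum_iu_i^2/y_i^2\le\hat S_{p+1}I$, and by the Cauchy–Schwarz inequality,

$$\sum_iy_i^{-p-1}u_i\le\Big(\hat S_{p+1/2}\sum_iy_i^{-p-3/2}u_i^2\Big)^{1/2}\le\hat S_{p+1}\sqrt I.$$

Thus $p\,2^{-p-2}\le p\,2^{p+1}\sqrt I+4I$. We choose $C_p$, depending only on $p$, so that this implies $I\ge1/C_p$.

If the algorithm commits and $\bar r_c\le r_c+\Delta/8$, then $\bar r_i\le r_i-u_i\Delta$ for all $i$ with $u_i>0$. By independence and Hoeffding's inequality, a wrong commitment has probability at most

$$\mathrm e^{-L^2\Delta^2/32}+\mathrm e^{-2C_pLI}=O(T^{-2}).$$

It contributes $o(1)$ to the regret.

Next let $G$ be the event that all averages computed in Steps 1 and 2 are within $\Delta/32$ of their means. As $1\le y_i\le1/\Delta$, the weights $w_i$ are bounded above and away from zero, uniformly in $T$. Hence $\mathbb P(G^c)=\mathrm e^{-\Omega(\sqrt L)}$. The two steps and a subsequent run of UCB have conditional expected regret $O(L^2)$, so their contribution on $G^c$ is also $o(1)$.

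On $G$ we have $c=*$ and $|y_i-x_i|\le\frac1{16}$. In particular $\sum_if(y_i+\frac14)\le S_p$, and the test in Step 2 succeeds if it is reached. If $\sum_iw_iy_i>\hat S_1$, the algorithm runs UCB and has regret at most $8S_1L/\Delta+o(L)$. Otherwise it commits to $*$ and has regret at most $C_p\sum_iw_ix_i\,L/\Delta+o(L)$. Since

$$\sum_iw_iy_i=\frac{\hat S_1}{\hat S_{p+1}}+\Big(\frac{\hat S_{p+1/2}}{\hat S_{p+1}}\Big)^2$$

and $\frac{15}{16}\le y_i/x_i\le\frac{17}{16}$, the regret in either case is at most $const_p\cdot\Gamma_pL/\Delta+o(L)$. We have proved the following.

**Theorem 5.1.** *For every $p>0$ and every problem with the given values of $\Delta$ and $S_p$, the algorithm of Subsection 5.1 satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le const_p\cdot\frac{\Gamma_p}\Delta.$$

The error terms above are uniform over problems with given $K$ and $\Delta$. So the algorithm meets the assumption of Theorem 4.2 with $B=O(\log T)$, and the two bounds match.

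**Remark 5.2.** The largest value of $\Gamma_p$ over problems with $K$ arms is of order $K^{\max\{1/2,\;p/(p+1)\}}$. To see this, note that $S_{p+1/2}^2\le S_pS_{p+1}$.

For $p\ge1$, this puts $\Gamma_p$ between $S_1/S_{p+1}$ and $2S_1/S_{p+1}$. By Hölder's inequality, $S_1/S_{p+1}\le K^{p/(p+1)}$. This order is attained when one $x_i$ equals 1 and the others equal $K^{1/(p+1)}$.

For $p\le1$, log-convexity of $q\mapsto S_q$ gives $S_1/S_{p+1}\le S_p/S_{p+1}\le K/S_1$. Hence $\Gamma_p\le\min\{S_1,2K/S_1\}\le\sqrt{2K}$. This order is attained when one $x_i$ equals 1 and the others equal $\sqrt K$.

Thus $p=1$ is the largest exponent that guarantees the order $\sqrt K$. The complexity $\sum_i\Delta_i^{-2}$ of best arm identification guarantees only $K^{2/3}$.

## 6. CONCLUSION

A single monotone summary of the gaps leaves the order of the Lai–Robbins bound unchanged. The two numbers that govern the growth of the Auer–Ortner bound reduce it by the factor $\kappa$, and by no more than that up to constants.

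Some questions remain. Our upper and lower bounds on the term that does not depend on $T$ differ by the factor $\log\frac{\mathrm eK}{\Delta H}$. For $p\ne1$ our upper bound is only asymptotic and uses the horizon. We have assumed a unique optimal arm and have not optimized the constants, which are large. Finally, the regret bound (2) suggests looking for a simple index policy in which the confidence level of each arm is lowered according to the evidence collected from all the others.
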